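# Jointly Private Importance Sampling for Every Coreset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets are usually built by importance sampling, where the probability of a point depends on the rest of the data. This dependence leaks information, because one record can change the probabilities and weights of all the others. We show that the leak can be controlled for every problem that has small coresets. Take any family of non-negative losses for which each data set of at most $n$ points has an $(\alpha/500)$-coreset of size $m$. We construct sampling probabilities that satisfy joint $\rho$-zero-concentrated differential privacy, sum to $\widetilde O(m(\alpha^{-2}+\rho^{-1}))$, and give an $\alpha$-coreset under Poisson importance sampling. The error is purely multiplicative, and nothing is assumed about the domain or the range of the losses. Any differentially private mechanism can be run on the sample at a small additive privacy cost. The general construction is existential, but for $k$-means and least squares we obtain jointly private sensitivity sampling in time nearly linear in $n$. In contrast, a sampling distribution that is privately estimated and then published needs $\Omega(n)$ samples, even for a single loss function.

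## 1 Introduction

A coreset is a small weighted subset of the data on which every candidate solution has nearly the same loss as on the full data. The standard construction samples each point with a probability that reflects its importance (Langberg & Schulman, 2010; Feldman & Langberg, 2011). When the data are sensitive, one would like to run a differentially private algorithm on the coreset and keep both guarantees.

Fay, Mair and Sjölund (2024) analyze this pipeline for Poisson importance sampling. They prove a personalized amplification theorem, provided that the probability of a point $x$ is a public function of $x$ alone. They name formal coreset guarantees, and extensions to approximate or Rényi privacy, as future work.

The obstacle is that importance is relative. A point matters when few others resemble it, so sensitivities and leverage scores depend on the whole data set. Even for a single loss $f$, the natural probability is proportional to $f(x)/\sum_y f(y)$. The weight of one sampled point then reveals the total, and anyone who knows all records but one learns the loss of the remaining one. Such effects are a well-known objection to data-dependent sampling (Bun et al., 2022; Drechsler & Bailie, 2024).

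The usual remedy would be to estimate the sampling distribution privately and publish it. We show that this cannot work in general. We instead compute the probabilities under *joint* differential privacy. The probability of a record may depend on that record arbitrarily, but the probabilities of all other records together must reveal little about it. This suffices for the privacy of any subsequent private mechanism. It also protects a record when the other participants see their own selections and collude, as they might in a survey or in federated learning.

We obtain the following results.

- **Every coreset problem has a jointly private solution of nearly the same size.** For constant accuracy and privacy parameters, the overhead is polylogarithmic in $n$ and the error grows by a constant factor (Theorem 6). The assumed coresets need not be stable or come from sampling.
- **The amplification theorem of Fay et al. extends to these data-dependent probabilities**, with an additive term that can be made as small as desired (Theorem 7).
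- **For sensitivity sampling, the cost of privacy is additive.** With total sensitivity $\mathfrak S$ and oversampling factor $\omega$, a sample of size $\widetilde O(\mathfrak S(\omega+1/\rho))$ suffices. For $k$-means and least squares, the algorithm runs in nearly linear time (Section 4).

The main tool is a selection theorem for convex sets that grow with the data (Theorem 10). It lets us mark almost all points as redundant so that one new record has only constant $\ell_2$-influence on the marks, however many points that record actually makes redundant.

## 2 Preliminaries

Let $\mathcal X$ be any set and $n\ge2$ a public integer. A data set is a subset $D\subseteq\mathcal X$ with $|D|\le n$. Records with equal values are distinguished by identifiers. We write $D+z$ for $D\cup\{z\}$ when $z\notin D$ and $|D|<n$, and $D-x$ for $D\setminus\{x\}$.

Vectors indexed by a subset are extended by zeros, $\mathbf 1_A$ is the indicator of $A$, and products and inequalities of vectors are coordinatewise. The notation $\widetilde O$ hides powers of $\log(n/(\alpha\beta))$, where $\alpha$ is the accuracy and $\beta\le1/2$ is a failure probability.

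**Coresets.** Let $\mathcal F$ be any set of functions $f:\mathcal X\to[0,\infty)$. Write $f(w)=\sum_x w(x)f(x)$ and $f(D)=f(\mathbf 1_D)$. For $w\in\mathbb R^D$, let
$$\|w\|_D=\min\{a\ge0:\ |f(w)|\le a f(D)\text{ for all }f\in\mathcal F\}.$$
This is a seminorm, and $\|w\|_D\le\|w\|_\infty$. The *sensitivity* of $x\in D$ is $s_D(x)=\|\mathbf 1_{\{x\}}\|_D$, and the *total sensitivity* is $\mathfrak S=\sup_D\sum_{x\in D}s_D(x)$.

**Definition 1 (Coreset).** An $\alpha$-coreset of $D$ is a vector $w\in[0,\infty)^D$ with $\|w-\mathbf 1_D\|_D\le\alpha$. Its size is the number of its non-zero entries.

**Differential Privacy.** We use two notions of similarity between distributions. The second underlies zero-concentrated differential privacy (zCDP).

**Definition 2 (Indistinguishability and closeness).** Distributions $P,P'$ are $(\epsilon,\delta)$-*indistinguishable* if $P(Y)\le e^\epsilon P'(Y)+\delta$ and $P'(Y)\le e^\epsilon P(Y)+\delta$ for all events $Y$. We omit $\delta$ when it is zero. They are $\rho$-*close* if, for every $\lambda>1$, their Rényi divergence of order $\lambda$ is at most $\lambda\rho$ in both directions.

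A mechanism is $(\epsilon,\delta)$-DP or $\rho$-zCDP if its outputs on $D$ and $D+z$ always satisfy the corresponding relation.

**Proposition 3** (Bun & Steinke, 2016, Propositions 1.3, 1.9, 3.3 and Lemma 2.2).

1. $\epsilon$-indistinguishable distributions are $(\epsilon^2/2)$-close.
2. $\rho$-close distributions are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable for all $\delta\in(0,1)$.
3. Closeness is preserved by post-processing, and its parameters add under adaptive composition. A mixture of distributions that are $\rho$-close to $P$ is $\rho$-close to $P$.
4. If consecutive members of $P_0,\dots,P_j$ are $\rho$-close, then $P_0$ and $P_j$ are $j^2\rho$-close.

Also, $\rho$-close distributions have KL divergence at most $\rho$, and hence total variation distance at most $\sqrt{\rho/2}$.

**Importance Sampling.** We use the sampler of Fay et al. (2024), but allow its probabilities to depend on the data.

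**Definition 4 (Poisson importance sampling).** For $q\in(0,1]^D$, the weighted sample $W_q\in\mathbb R^D$ has independent entries. The entry $W_q(x)$ equals $1/q(x)$ with probability $q(x)$ and is zero otherwise.

A mechanism $\mathcal M$ on weighted data sets has *personalized privacy profile* $\epsilon(w,x)$ if adding a point $x$ with weight $w$ always gives $\epsilon(w,x)$-indistinguishable outputs. Fay et al. show that, under a public sampling distribution, a point sampled with probability $p$ has privacy loss at most
$$\psi(p,x)=\ln\big(1+p\,(e^{\epsilon(1/p,x)}-1)\big).$$

**Joint Differential Privacy.** The following is the zCDP version of a notion of Kearns et al. (2014).

**Definition 5 (Jointly private design).** A *design* is a randomized map $Q$ that assigns to each data set $D$ a vector $Q(D)\in(0,1]^D$. It is *jointly $\rho$-private* if $Q(D)$ and the restriction $Q(D+z)|_D$ are $\rho$-close for all $D$ and $z$.

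By post-processing, the selections and weights of all points other than $z$ satisfy the same guarantee.

## 3 Jointly Private Importance Sampling

Section 3.1 states the main theorem and its consequence for private mechanisms. Section 3.2 gives the algorithm, which is driven by a rule that marks redundant points. Section 3.3 shows that a suitable rule always exists. All proofs are in Appendix A.

### 3.1 General loss families

Our main result assumes only that small coresets exist.

**Theorem 6 (Jointly private coresets).** *Let $\alpha\in(0,1]$, $\beta\in(0,1/2]$, $\rho>0$ and $1\le m\le n$. Suppose that every data set has an $(\alpha/500)$-coreset of size at most $m$. Then there is a jointly $\rho$-private design $Q$ such that, for every $D$, with probability at least $1-\beta$, the vector $q=Q(D)$ has the following properties.*

1. *Its expected sample size is*
$$\sum_{x\in D}q(x)=O\Big(m\Big(\frac1{\alpha^2}+\frac1\rho\Big)\log^5\frac n{\alpha\beta}\Big).$$
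2. *For every $q'$ with $q\le q'\le\mathbf 1_D$, the sample $W_{q'}$ is an $\alpha$-coreset of $D$ with probability at least $1-\beta$.*

*The implied constant is absolute.*

The freedom to raise the probabilities matters when the privacy loss of the subsequent mechanism grows with the weights. It lets us impose a public lower bound $q_0$.

**Theorem 7 (Amplification with data-dependent probabilities).** *Let $Q$ be jointly $\rho$-private, let $q_0:\mathcal X\to[0,1]$ be public, and let $\mathcal M$ have profile $\epsilon(w,x)$. Define $\widehat{\mathcal M}(D)=\mathcal M(W_{\max\{Q(D),q_0\}})$ and*
$$\Psi(z)=\sup\{\psi(p,z):\ 0<p\le1,\ p\ge q_0(z)\},\qquad \eta=\rho+2\sqrt{\rho\ln(1/\delta)}.$$
*Then $\widehat{\mathcal M}(D)$ and $\widehat{\mathcal M}(D+z)$ are $(\Psi(z)+\eta,\ e^{\Psi(z)}\delta)$-indistinguishable for all $D$, $z$ and $\delta\in(0,1)$. For the designs constructed in this paper, with $q=Q(D+z)$, we also have*
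$$\mathrm{KL}\big(\widehat{\mathcal M}(D+z)\,\big\|\,\widehat{\mathcal M}(D)\big)\le\mathbb E\Big[\rho\,q(z)+\tfrac12\psi\big(\max\{q(z),q_0(z)\},z\big)^2\Big].\tag{1}$$

Two cases illustrate the result.

First, suppose that the profile is a constant $\epsilon$, and take $q_0=0$. The pipeline is $(\epsilon+\eta,e^\epsilon\delta)$-DP, and its sample size depends only polylogarithmically on $n$. By (1), the KL privacy loss of $z$ is at most $\rho+(e^\epsilon-1)^2/2$ times its inclusion probability. Thus rarely sampled points still enjoy amplification.

Second, suppose that the profile is linear in $w$, as for the weighted DP-Lloyd algorithm of Fay et al. Then $\psi$ is non-increasing in $p$. Let $q_0$ be their privacy-constrained distribution for a target $\epsilon^\star$. The pipeline is $(\epsilon^\star+\eta,e^{\epsilon^\star}\delta)$-DP. With high probability it runs on an $\alpha$-coreset whose expected size is at most
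$$\sum_{x\in D}q_0(x)+\widetilde O\big(m(\alpha^{-2}+\rho^{-1})\big).$$
The first term is their optimal sample size under the privacy constraint alone. So their two approaches, privacy-constrained and coreset-based, can be combined at the sum of the two costs. The coreset guarantee concerns the sample, and the noise added by $\mathcal M$ remains a separate source of error.

### 3.2 Sampling from a redundancy rule

A *rule* $u$ assigns to every data set $R$ a vector $u_R\in[0,1]^R$. We read $u_R(x)$ as the degree to which $x$ is redundant within $R$.

**Definition 8 ($(b,\kappa)$-rule).** A rule has *budget* $b$ and *influence* $\kappa$ if, for all $R$ and $z$,
$$\sum_{x\in R}(1-u_R(x))^2\le b,\qquad\sum_{x\in R}(u_{R+z}(x)-u_R(x))^2\le\kappa.$$

Algorithm 1 starts with tiny probabilities. It repeatedly tests whether each point is redundant in a sparse random subset of the points that share its probability, and doubles the probability if not. Throughout, we set
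$$J=\lceil\log_2n\rceil,\qquad T=2J,\qquad N=\lceil32\ln(nT/\beta)\rceil.$$

**Algorithm 1: Jointly private importance probabilities**

*Input:* a data set $D$, a rule $u$, and an integer $L\ge1$.

1. Set $q(x)=2^{-J}$ for all $x\in D$.
2. Repeat for $T$ rounds:
   - For each $p\in\{2^{-1},\dots,2^{-J}\}$, form the *stratum* $A=\{x:q(x)=p\}$.
   - For each stratum $A$ and each $x\in A$, toss $N$ coins. For each coin, draw a fresh set $R$ that contains $x$ and contains each other point of $A$ independently with probability $p/L$. The coin shows heads with probability $\frac14+\frac12u_R(x)$.
   - A point *fails* its test if it gets fewer than $N/2$ heads, and *passes* otherwise. At the end of the round, double $q(x)$ for every point that failed.
3. Return $q$.

For $x\in A$, define the *score*
$$\bar u_{A,\gamma}(x)=\mathbb E[u_R(x)\mid x\in R],$$
where $R$ contains each point of $A$ independently with probability $\gamma$. The coins of $x$ show heads with probability $\frac14+\frac12\bar u_{A,p/L}(x)$. We call a run *reliable* if every passed test has score at least $1/4$ and every failed test has score at most $3/4$.

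**Proposition 9.** *Let $u$ be a $(b,\kappa)$-rule, let $L\ge2\kappa NT/\rho$, and let $Q$ denote Algorithm 1.*

1. *$Q$ is jointly $\rho$-private. Moreover, $\mathrm{KL}(Q(D+z)|_D\,\|\,Q(D))\le\rho\,\mathbb E[q(z)]$, where $q=Q(D+z)$.*
2. *A run is reliable with probability at least $1-\beta$, and then $\sum_xq(x)\le1+32bLJ^2$.*
3. *The rule is evaluated at most $nNT$ times. With probability at least $1-2\beta$, all evaluations are on sets of size $O(bJ^2+\log(n/\beta))$.*

Every rule with budget $b$ has influence at most $2b$. That bound alone gives a sample size of order $b^2/\rho$. A nearly linear bound requires a rule whose influence does not grow with its budget.

### 3.3 Stable rules

Suppose that the acceptable choices of $u_R$ form a convex set $K_R$, and that a choice remains acceptable when data are added. The set may grow abruptly when one point arrives, so choosing the point of $K_R$ closest to $\mathbf 1_R$ is unstable. A stable choice exists at the price of a factor of two.

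**Theorem 10 (Stable selection).** *For every data set $R$, let $K_R\subseteq[0,1]^R$ be non-empty, compact and convex. Suppose that $K_A\subseteq K_R$ whenever $A\subseteq R$, and that $\min_{u\in K_R}\|\mathbf 1_R-u\|_2^2\le b_0$ for all $R$. Then there is a $(2b_0,2)$-rule with $u_R\in K_R$ for all $R$.*

It remains to find convex sets that capture the coreset property. Fix $\alpha_0\in(0,1/500]$ and let $\sigma$ be uniform on $\{-1,1\}^R$. We define $K_R$ as the set of $u\in[0,1]^R$ for which some map $g:\{-1,1\}^R\to[-2,2]^R$ satisfies
$$\|g(\sigma)\|_R\le6\alpha_0\ \text{ for all }\sigma,\qquad\mathbb E[g(\sigma)(x)\mid\sigma(x)]=u(x)\sigma(x)\ \text{ for all }x\in R.\tag{2}$$
In words, the weights can be perturbed without much effect on any loss, and the perturbation at $x$ follows a random sign with correlation $u(x)$.

**Proposition 11.** *If every data set has an $\alpha_0$-coreset of size at most $m$, where $1\le m\le n$, then the sets defined by (2) satisfy the assumptions of Theorem 10 with $b_0=2m\ln(3n^2/\alpha_0)$.*

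**Proposition 12.** *Suppose that $u_R$ belongs to the set defined by (2) for every $R$. Let $r=\lceil\log_2(1/\beta)\rceil$ and*
$$L\ge8\alpha_0^{-2}\big(\ln(2nT)+r\ln(32n/\alpha_0)\big).\tag{3}$$
*If $q$ is the output of a reliable run and $q\le q'\le\mathbf 1_D$, then $W_{q'}$ is a $300\alpha_0$-coreset of $D$ with probability at least $1-\beta$.*

Theorem 6 follows by combining these results with Proposition 9.

## 4 Sensitivity Sampling for $k$-means and Least Squares

Many coreset analyses only require that $q(x)\ge\min\{1,\omega s_D(x)\}$ for a problem-specific oversampling factor $\omega\ge1$. Algorithm 1 can meet this condition directly, with simpler rules.

**Sound rules.** We call a rule *$c$-sound* if $u_R(x)>0$ implies $f(x)\le c\,f(R-x)$ for all $f\in\mathcal F$.

**Proposition 13.** *Let $u$ be a $c$-sound $(b,\kappa)$-rule and let $L=\lceil\max\{4c\omega,\,2\kappa NT/\rho\}\rceil$. Then Algorithm 1 is jointly $\rho$-private. With probability at least $1-\beta$,*
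$$q(x)\ge\min\{1,\omega s_D(x)\}\ \text{ for all }x\in D,\qquad\sum_{x\in D}q(x)\le1+\widetilde O\big(b(c\omega+\kappa/\rho)\big).$$

**$k$-means clustering.** In any metric space, let $f_C(x)=\min_{y\in C}\mathrm d(x,y)^2$ for sets $C$ of $k$ centers. Given $R$, repeatedly remove the closest pair as long as at least $k+2$ points remain, breaking ties by a fixed order on pairs. Let $u_R$ be the indicator of the removed points.

**Least squares.** Let $f_\theta(x)=\langle\theta,x\rangle^2$ on $\mathbb R^d$, where the response may be one of the coordinates. The sensitivities are the leverage scores. Let $u_R(x)=\max\{0,1-2s_R(x)\}$.

**Other losses.** For a general family, apply Theorem 10 to the sets of vectors in $[0,1]^R$ that vanish wherever $s_R(x)>1/2$. Alternatively, suppose that a deterministic algorithm returns bounds $\hat s_R\ge s_R$ whose sum is at most $\widehat{\mathfrak S}$. Then let $u_R$ be the indicator of $\{\hat s_R\le1/2\}$.

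**Proposition 14.** *These rules have the following parameters. The last two columns give the resulting high-probability bounds for Algorithm 1.*

| Losses | $c$ | $(b,\kappa)$ | Sample size | Work |
|---|---|---|---|---|
| $k$-means | $6$ | $(k+1,3)$ | $\widetilde O(k(\omega+1/\rho))$ | $\widetilde O(nk^2)$ distance operations |
| Least squares | $1$ | $(2d,2)$ | $\widetilde O(d(\omega+1/\rho))$ | $\widetilde O(nd^3)$ arithmetic operations |
| Any family | $1$ | $(4\mathfrak S,2)$ | $\widetilde O(\mathfrak S(\omega+1/\rho))$ | No bound claimed |
| Any family, given $\hat s$ | $1$ | $(2\widehat{\mathfrak S},4\widehat{\mathfrak S})$ | $\widetilde O(\widehat{\mathfrak S}(\omega+\widehat{\mathfrak S}/\rho))$ | $\widetilde O(n)$ calls on sets of size $\widetilde O(\widehat{\mathfrak S})$ |

In the first three rows, privacy costs only logarithmic factors whenever $\rho\ge1/\omega$. For least squares, the matrix Chernoff bound (Tropp, 2012) shows that $\omega=O(\alpha^{-2}\log(d/\beta))$ gives an $\alpha$-coreset with probability at least $1-\beta$. Up to logarithmic factors, the sample size is therefore $d(\alpha^{-2}+\rho^{-1})$, regardless of the norms or the condition number of the data.

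## 5 Lower Bounds

We first show that the sampling distribution cannot be published, even at a privacy cost. For the loss below, every data set has an exact coreset with one point, so Theorem 6 gives a polylogarithmic sample size.

**Proposition 15.** *Let $\mathcal X=\mathbb N$ and let $\mathcal F$ consist of $f(x)=4^x$. Suppose that a $\rho$-zCDP mechanism with $\rho\le1/50$ outputs a function $q:\mathcal X\to(0,1]$. If, for every $D$, the sample $W_q$ is a $(1/3)$-coreset with probability at least $0.9$, then $\mathbb E\sum_{x\in D}q(x)>n/20$ for some $D$.*

Next, joint privacy requires an overhead that multiplies $m$ and is polynomial in $1/\rho$.

**Proposition 16.** *Let $\mathcal F$ consist of the indicators of a partition of $\mathcal X$ into $m$ infinite classes, so that exact coresets of size $m$ exist. Let $n\ge m(1+1/(2\sqrt\rho))$ and $\alpha<1$. Suppose that a jointly $\rho$-private design yields an $\alpha$-coreset with probability at least $0.9$ on every data set. Then its expected sample size is at least $m/(4\sqrt\rho)$ on some data set.*

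## 6 Related Work

The closest work is that of Fay et al. (2024). Their coreset-based distribution involves the mean and the average squared norm of the data, which their analysis treats as fixed. Bun et al. (2022) show that data-dependent survey designs can degrade privacy. Wei et al. (2022) study importance sampling for private gradient descent with Gaussian noise. Hu et al. (2024) bound the privacy cost of non-private pre-processing in terms of its sensitivity. We need no such bound on the given coreset construction.

Private coresets (Feldman et al., 2009; Ghazi et al., 2026) are a different object: they are published and have additive error. Yoshida and Ito (2022) construct clustering coresets that are stable under the deletion of a random point, whereas we protect every point. Many jointly private algorithms publish a private signal from which each participant computes their own output (Hsu et al., 2014). Proposition 15 rules out that approach here. Its proof adapts the tree argument of Feldman and Xiao (2015) and the information bound of Bun and Steinke (2016).

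Stable outlier filters for private estimation were developed by Tsfadia et al. (2022), Kothari et al. (2022) and Brown et al. (2023). Kothari et al. in particular obtain stability from a strongly convex potential. Our potential also contains a penalized maximum over subsets, an idea familiar from Lipschitz extensions (Raskhodnikova & Smith, 2016).

Algorithm 1 draws on several earlier ideas. Cohen et al. (2015) estimate leverage scores against a uniform subsample. Averaging over subsamples is a standard source of stability (Nissim et al., 2007; Soloff et al., 2024), and the doubling step is in the spirit of Clarkson (1995). Brakensiek and Guruswami (2025) use a different entropy argument to determine, without privacy, the sparsifiability of every family of $\{0,1\}$-valued losses. The concentration step in Proposition 12 is Hoeffding's (1963) argument for U-statistics.

## 7 Conclusion

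We showed that, whenever small coresets exist, they can be obtained by Poisson importance sampling with jointly private probabilities. This gives data-dependent sampling both a multiplicative utility guarantee and an amplification theorem.

Several questions remain open. The dependence on privacy lies between $\rho^{-1/2}$ and $\rho^{-1}$, and we have not determined it. Our guarantees are for concentrated and approximate privacy, and we do not know whether pure joint privacy is possible at a similar size. The general rule is not known to be efficiently computable. Finally, the constants and logarithmic factors are large, and we have not evaluated the algorithms empirically.

## References

- J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.
- G. Brown, S. Hopkins and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.
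- M. Bun, J. Drechsler, M. Gaboardi, A. McMillan and J. Sarathy. Controlling privacy loss in sampling schemes: an analysis of stratified and cluster sampling. *FORC*, 2022.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016. Numbering follows arXiv:1605.02065.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- J. Drechsler and J. Bailie. The complexities of differential privacy for survey data. arXiv:2408.07006, 2024.
- D. Fay, S. Mair and J. Sjölund. Personalized privacy amplification via importance sampling. *TMLR*, 2024.
- D. Feldman, A. Fiat, H. Kaplan and K. Nissim. Private coresets. *STOC*, 2009.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
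- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. *STOC*, 2014.
- Y. Hu, A. Sanyal and B. Schölkopf. Provable privacy with non-private pre-processing. *ICML*, 2024.
- M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. *ITCS*, 2014.
- P. Kothari, P. Manurangsi and A. Velingker. Private robust estimation by stabilizing convex relaxations. *COLT*, 2022.
- M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
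- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.
- J. Soloff, R. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.
- J. Wei, E. Bao, X. Xiao and Y. Yang. DPIS: an enhanced mechanism for differentially private SGD with importance sampling. *CCS*, 2022.
- Y. Yoshida and S. Ito. Average sensitivity of Euclidean k-clustering. *NeurIPS*, 2022.

## Appendix

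- Sections A.1 and A.2 derive the two main theorems from the other results.
- Sections A.3 to A.6 analyze Algorithm 1 and construct the general rule.
- Sections A.7 and A.8 treat sensitivity sampling.
- Sections A.9 and A.10 prove the lower bounds.

## A Proofs

### A.1 Theorem 6

Let $\alpha_0=\alpha/500$. Proposition 11 and Theorem 10 give a $(b,2)$-rule with $b=4m\ln(3n^2/\alpha_0)$ whose values satisfy (2). The rule is fixed before the data are seen.

Run Algorithm 1 with the least integer $L$ that satisfies (3) and $L\ge4NT/\rho$. Then
$$L=O\big((\alpha^{-2}+\rho^{-1})\log^2(n/(\alpha\beta))\big).$$
By Proposition 9, the design is jointly $\rho$-private and the run is reliable with probability at least $1-\beta$. For a reliable run, the bound $1+32bLJ^2$ gives the first property. Proposition 12 gives the second, since $300\alpha_0\le\alpha$. ∎

### A.2 Theorem 7

For $y\in(0,1]^D$, let $P_y$ be the distribution of $\mathcal M(W_{\max\{y,q_0\}})$. Condition on $q=Q(D+z)$, and put $y=q|_D$, $p=\max\{q(z),q_0(z)\}$ and $\epsilon=\epsilon(1/p,z)$.

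The point $z$ is now sampled independently of the others. So the output has distribution $(1-p)P_y+pP'$, where $P'$ is $\epsilon$-indistinguishable from $P_y$. We have $1-p+pe^\epsilon=e^{\psi(p,z)}$, and Jensen's inequality gives $1-p+pe^{-\epsilon}\ge e^{-\psi(p,z)}$. Thus the conditional output is $\psi(p,z)$-indistinguishable from $P_y$, as in Fay et al. (2024).

Fix an event $Y$ and let
$$a=\Pr[\widehat{\mathcal M}(D)\in Y],\qquad a'=\Pr[\widehat{\mathcal M}(D+z)\in Y],\qquad\bar a=\mathbb E\,P_{q|_D}(Y).$$
We have shown that $e^{-\Psi(z)}\bar a\le a'\le e^{\Psi(z)}\bar a$. The function $y\mapsto P_y(Y)$ takes values in $[0,1]$, so joint privacy and Proposition 3 give $\bar a\le e^\eta a+\delta$ and $a\le e^\eta\bar a+\delta$. Combining these inequalities proves the first claim.

For (1), reveal $q|_D$ along with the output and apply the chain rule. The vector $q|_D$ contributes at most $\rho\,\mathbb E[q(z)]$ by Proposition 9. Given this vector, the output is a mixture over $q(z)$. By convexity of the KL divergence and Proposition 3(1), it contributes at most $\frac12\mathbb E[\psi(p,z)^2]$. ∎

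### A.3 Proposition 9

We first show that subsampling trades budget for influence:
$$\sum_{x\in A}(1-\bar u_{A,\gamma}(x))^2\le\frac b\gamma,\qquad\sum_{x\in A}(\bar u_{A+z,\gamma}(x)-\bar u_{A,\gamma}(x))^2\le\gamma\kappa.\tag{4}$$
Let $R$ be a subsample of $A$ at rate $\gamma$. For any vectors $h_R\in\mathbb R^R$, Jensen's inequality gives
$$\sum_{x\in A}\big(\mathbb E[h_R(x)\mid x\in R]\big)^2\le\frac1\gamma\,\mathbb E\sum_{x\in R}h_R(x)^2.$$
Taking $h_R=\mathbf 1_R-u_R$ gives the first bound. The second follows in the same way from
$$\bar u_{A+z,\gamma}(x)-\bar u_{A,\gamma}(x)=\gamma\,\mathbb E[u_{R+z}(x)-u_R(x)\mid x\in R].$$

**Privacy.** Compare the runs on $D$ and $D+z$. Let $Y_t$ list the coin outcomes of the points of $D$ in round $t$. It does not include the random sets $R$. The history $Y_1,\dots,Y_{t-1}$ determines the current probabilities on $D$ in the same way in both runs.

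Condition on this history and, in the second run, also on the current probability $p$ of $z$. The coins in $Y_t$ are independent, because each uses a fresh set $R$. If $p=1$, they have the same distribution in both runs.

Otherwise, only the points of $A=\{x\in D:q(x)=p\}$ are affected. Let $\Delta_x$ be the change in the score of $x\in A$. The heads probability of each of its coins changes by $\Delta_x/2$ and stays in $[1/4,3/4]$. The two versions of the coin are therefore $2|\Delta_x|$-indistinguishable, and hence $2\Delta_x^2$-close. By (4), the two distributions of $Y_t$ are close with parameter
$$2N\sum_{x\in A}\Delta_x^2\le\frac{2N\kappa p}L\le\frac{\rho p}T.\tag{5}$$
Mixing over the hidden value $p$ preserves $(\rho/T)$-closeness. Composition over the $T$ rounds and post-processing give joint $\rho$-privacy.

For the KL bound, apply the chain rule over rounds and convexity in the hidden value $p$. By (5), each round contributes at most $\rho\,\mathbb E[p]/T$. Probabilities never decrease, so $p$ is at most the final value $q(z)$.

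**Sample size.** A score below $1/4$ gives a heads probability below $3/8$, and a score above $3/4$ gives one above $5/8$. By Hoeffding's inequality, each test violates reliability with conditional probability at most $e^{-N/32}\le\beta/(nT)$. There are at most $nT$ tests.

Initially, $\sum_xq(x)\le1$. In a reliable round, every failing point has $(1-\bar u_{A,p/L}(x))^2\ge1/16$. By (4), at most $16bL/p$ points fail in the stratum with probability $p$. Each increases the sum by $p$. Summing over $J$ strata and $2J$ rounds gives $1+32bLJ^2$.

**Work.** Each coin uses one evaluation of the rule. As long as the earlier rounds were reliable, every stratum satisfies $p|A|\le1+32bLJ^2$. Then $|R|-1$ is binomial with mean at most $1+32bJ^2$. A Chernoff bound and a union bound over at most $nNT$ sets complete the proof. ∎

### A.4 Theorem 10

Let $\operatorname{dist}$ denote Euclidean distance. For $v\in\mathbb R^R$, define
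$$\Phi_R(v)=\|v-\mathbf 1_R\|_2^2+\max_{A\subseteq R}\big\{\operatorname{dist}(v,K_A)^2-|R\setminus A|\big\}.$$
The maximum is convex in $v$. Hence $\Phi_R$ has a unique minimizer $v_R$, and
$$\Phi_R(v)\ge\Phi_R(v_R)+\|v-v_R\|_2^2\quad\text{for all }v.\tag{6}$$
We set $u_R=2v_R-\mathbf 1_R$.

**Membership.** Let $P_A$ be the projection onto $K_A$. The gradient of $\operatorname{dist}(v,K_A)^2$ is $2(v-P_Av)$. The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So there are weights $\pi_A\ge0$ with sum one such that
$$v_R-\mathbf 1_R+\sum_{A\subseteq R}\pi_A(v_R-P_Av_R)=0.$$
This says that $u_R=\sum_A\pi_AP_Av_R$. Each $P_Av_R$ lies in $K_A\subseteq K_R$, so $u_R\in K_R$.

**Budget.** Vectors in $K_A$ vanish outside $A$, so
$$\operatorname{dist}(\mathbf 1_R,K_A)^2=\operatorname{dist}(\mathbf 1_A,K_A)^2+|R\setminus A|.$$
Thus $\Phi_R(\mathbf 1_R)\le b_0$. The term $A=R$ shows that $\Phi_R(v_R)\ge\|v_R-\mathbf 1_R\|_2^2$. Applying (6) at $v=\mathbf 1_R$ gives $2\|v_R-\mathbf 1_R\|_2^2\le b_0$. Therefore
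$$\|u_R-\mathbf 1_R\|_2^2=4\|v_R-\mathbf 1_R\|_2^2\le2b_0.$$

**Influence.** Write vectors in $\mathbb R^{R+z}$ as $(v,t)$, and let
$$\Gamma(v,t)=\Phi_R(v)+(t-1)^2+t^2.$$
Fix $A\subseteq R$ and put $a=\operatorname{dist}(v,K_A)^2+t^2-|R\setminus A|$. In the maximum that defines $\Phi_{R+z}(v,t)$, the term for $A$ equals $a-1$. The term for $A+z$ is at most $a$, because $K_A\subseteq K_{A+z}$. Hence
$$0\le\Gamma-\Phi_{R+z}\le1.$$
The minimizer of $\Gamma$ is $y=(v_R,1/2)$, and $\Gamma$ satisfies the analogue of (6). Let $y'=v_{R+z}$. Adding the inequalities (6) for $\Gamma$ and for $\Phi_{R+z}$ yields
$$2\|y-y'\|_2^2\le(\Gamma-\Phi_{R+z})(y')-(\Gamma-\Phi_{R+z})(y)\le1.$$
Since $u_{R+z}-u_R=2(y'-y)$, its squared norm is at most $2$. ∎

### A.5 Proposition 11

The pairs $(u,g)$ that satisfy (2) form a compact convex set containing $(0,0)$. So $K_R$ is non-empty, compact and convex. If $A\subseteq R$, a map $g$ for $A$ extends to $R$ by ignoring the other signs and filling in zeros. Since $f(A)\le f(R)$, this shows that $K_A\subseteq K_R$.

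**Coresets give short descriptions.** For each $A\subseteq R$, fix an $\alpha_0$-coreset $w_A$ of $A$ of size at most $m$. We may assume that it vanishes where $s_R(x)=0$, since all losses vanish at such points. For every $f$, we have $w_A(x)f(x)\le f(w_A)\le2f(R)$. Thus $w_A(x)s_R(x)\le2$.

Round each non-zero $w_A(x)$ down until $w_A(x)s_R(x)$ is a multiple of $\alpha_0/m$, and call the result $Z_A$. Then
$$0\le f(w_A)-f(Z_A)\le\alpha_0f(R)\quad\text{for all }f.$$
The vector $Z_A$ takes at most $(1+2mn/\alpha_0)^m\le(3n^2/\alpha_0)^m$ values. If $Z_A=Z_B$, then $|f(w_A)-f(w_B)|\le\alpha_0f(R)$, and so
$$\|\mathbf 1_A-\mathbf 1_B\|_R\le3\alpha_0.\tag{7}$$

**Short descriptions reveal few signs.** Let $\sigma$ be uniform, let $Z=Z_{\{x:\sigma(x)=1\}}$, and define
$$\hat\sigma=\mathbb E[\sigma\mid Z],\qquad g(\sigma)=\sigma-\hat\sigma.$$
The entries of $g(\sigma)$ lie in $[-2,2]$. Moreover, $g(\sigma)$ is an average of vectors $2(\mathbf 1_A-\mathbf 1_B)$ with $Z_A=Z_B$. By (7), $\|g(\sigma)\|_R\le6\alpha_0$.

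Since $\hat\sigma(x)$ has mean zero, $\mathbb E[\hat\sigma(x)\mid\sigma(x)]=a(x)\sigma(x)$, where
$$a(x)=\mathbb E[\hat\sigma(x)\sigma(x)]=\mathbb E[\hat\sigma(x)^2]\in[0,1].$$
Hence $u=\mathbf 1_R-a$ lies in $K_R$. The independence of the signs and Pinsker's inequality give the following bounds on the mutual information:
$$m\ln(3n^2/\alpha_0)\ge I(\sigma;Z)\ge\sum_{x\in R}I(\sigma(x);Z)\ge\frac12\sum_{x\in R}a(x).$$
Finally, $\|\mathbf 1_R-u\|_2^2\le\sum_xa(x)$. ∎

### A.6 Proposition 12

Fix the reliable run, including its strata and scores. For every $R$, fix a map $g_R$ that satisfies (2) with $u_R$. Write $W=W_{q'}$, let $\chi_x$ indicate that $x$ is sampled, and let $\sigma\in\{-1,1\}^D$ be uniform and independent of $W$. We abbreviate $g_R(\sigma|_R)$ to $g_R(\sigma)$.

The idea is to recreate the random sets of each test inside the final sample.

**Step 1: One stratum.** Consider a stratum $A$ with probability $p$ in some round, and let $\gamma=p/L$. Every $y\in A$ has $q'(y)\ge p$. We can therefore draw independent auxiliary labels $\ell(y)\in\{0,\dots,L\}$ with
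$$\Pr[\ell(y)=i]=\gamma/q'(y)\qquad(i=1,\dots,L).$$
Let $R_i=\{y\in A:\ell(y)=i,\ \chi_y=1\}$. Each $R_i$ is marginally a subsample of $A$ at rate $\gamma$, independent of $\sigma$. For $x\in A$, define
$$G(x)=\mathbb E_\ell\big[g_{R_1\cup\{x\}}(\sigma)(x)\big].$$
The set $R_1\cup\{x\}$ does not depend on $\ell(x)$. It equals $R_1$ when $\ell(x)=1$ and $\chi_x=1$, and otherwise $g_{R_1}(\sigma)(x)=0$. Hence
$$\mathbb E_\ell[g_{R_1}(\sigma)]=\gamma\,WG,\qquad\mathbb E_\ell[f(R_1)]=\gamma f(W\mathbf 1_A).$$
Averaging the inequality $|f(g_{R_1}(\sigma))|\le6\alpha_0f(R_1)$ over $\ell$ gives
$$|f(WG)|\le6\alpha_0f(W\mathbf 1_A)\quad\text{for all }f,\ W\text{ and }\sigma.\tag{8}$$

**Step 2: Concentration.** Fix $x\in A$ and condition on $\sigma(x)$. Let $X_i=g_{R_i\cup\{x\}}(\sigma)(x)$ and $\bar X=\frac1L\sum_{i=1}^LX_i$. By symmetry of the labels, $G(x)=\mathbb E_\ell\bar X$. By (2), its mean is $\mu=\bar u_{A,\gamma}(x)\sigma(x)$.

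Given $\ell$, the variable $X_i$ depends only on the pairs $(\chi_y,\sigma(y))$ with $y\ne x$ and $\ell(y)=i$. So the $X_i$ are conditionally independent, and they lie in $[-2,2]$. Jensen's inequality and Hoeffding's lemma give, for all real $\theta$,
$$\mathbb E\,e^{\theta(G(x)-\mu)}\le\mathbb E_\ell\,\mathbb E\big[e^{\theta(\bar X-\mathbb E[\bar X\mid\ell])}\,\big|\,\ell\big]\le e^{2\theta^2/L}.$$
Thus $\Pr[|G(x)-\mu|>\alpha_0]\le2e^{-L\alpha_0^2/8}$.

Let $B$ be the event that such a deviation occurs for some point in some round. By (3),
$$\Pr[B]\le2nTe^{-L\alpha_0^2/8}\le\big(\alpha_0/(32n)\big)^r.$$
Outside $B$, inequality (8) and the non-negativity of $f$ and $W$ give, for every stratum of every round,
$$|f(\bar u_{A,\gamma}\,\sigma W)|\le7\alpha_0f(W\mathbf 1_A)\quad\text{for all }f.\tag{9}$$
Note that no union bound over $\mathcal F$ was needed.

**Step 3: Averaging over rounds.** Let $v(x)\in[0,1]$ be the average score of $x$ over the $T$ rounds, counting zero when $x$ is not tested. The strata of one round are disjoint. Summing (9) over strata and averaging over rounds shows that, outside $B$,
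$$\|v\sigma W\|_D\le7\alpha_0\|W\|_D\le7\alpha_0\big(1+\|W-\mathbf 1_D\|_D\big).$$
On $B$, we still have $\|v\sigma W\|_D\le\|W\|_\infty\le2^J\le2n$.

Let $U=\{x:q'(x)<1\}$. A point of $U$ was tested in all $2J$ rounds and failed fewer than $J$ times. By reliability, $v\ge1/8$ on $U$.

**Step 4: Removing the signs.** For a random vector $X$, write $[X]=(\mathbb E\|X\|_D^r)^{1/r}$. We use two standard inequalities for a vector $X$ with independent entries and an independent sign vector $\sigma$ (Ledoux & Talagrand, 1991). Symmetrization gives $[X-\mathbb EX]\le2[\sigma X]$. Contraction gives $[a\sigma X]\le[\sigma X]$ for every fixed $a\in[0,1]^D$.

The vector $W-\mathbf 1_D$ vanishes outside $U$. Writing $\mathcal E=[W-\mathbf 1_D]$, which is finite, we obtain
$$\mathcal E\le2[\sigma W\mathbf 1_U]\le16[v\sigma W]\le112\alpha_0(1+\mathcal E)+32n\Pr[B]^{1/r}\le113\alpha_0+112\alpha_0\mathcal E.$$
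Since $\alpha_0\le1/500$, this gives $\mathcal E\le150\alpha_0$. By Markov's inequality,
$$\Pr\big[\|W-\mathbf 1_D\|_D>300\alpha_0\big]\le2^{-r}\le\beta.\qquad∎$$

### A.7 Proposition 13

Privacy and sample size follow from Proposition 9. Consider a reliable run and a point with $q(x)<1$. This point passed a test in some stratum $A$ with probability $p\le q(x)$. Its score was at least $1/4$, so the random set $R$ of that test satisfies $u_R(x)>0$ with probability at least $1/4$. By soundness, for every $f$,
$$\frac pL\,f(D)\ge\mathbb E\,f(R-x)\ge\frac{f(x)}{4c}.$$
Hence $s_D(x)\le4cp/L\le q(x)/\omega$. ∎

### A.8 Proposition 14

**$k$-means.** At most $k+1$ points remain at the end, so the budget is $k+1$.

Suppose that $x$ is removed together with $y$. At that moment, at least $k+1$ points other than $x$ remain, and their pairwise distances are at least $\mathrm d(x,y)$. For any $k$ centers $C$, two of these points share a nearest center. Their losses sum to at least $\mathrm d(x,y)^2/2$. Therefore
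$$f_C(x)\le2f_C(y)+2\,\mathrm d(x,y)^2\le6f_C(R-x).$$

For the influence, we use the usual alternating-path argument for greedy matchings. Run the procedure on $R$ and $R+z$ together. Scan all pairs in order of distance, and remove a pair from a remaining set whenever that set contains both of its points.

While both procedures are running, the remaining sets differ in exactly one point. This holds initially. If the sets are $P$ and $P+a$, a pair that avoids $a$ is removed from both or from neither. A pair $\{a,a'\}$ with $a'\in P$ leaves the sets $P$ and $P-a'$.

When the first procedure stops, the other set has at most $k+2$ points and loses at most one more pair. The final sets differ in at most three points, so $\kappa=3$.

**Least squares.** If $u_R(x)>0$, then $s_R(x)<1/2$, which gives $f(x)\le f(R-x)$. Leverage scores sum to the rank, so
$$\sum_{x\in R}(1-u_R(x))^2\le2\sum_{x\in R}s_R(x)\le2d.$$
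Adding a point can only decrease the other sensitivities, and
$$\sum_{x\in R}(s_R(x)-s_{R+z}(x))=\operatorname{rank}(R)-\operatorname{rank}(R+z)+s_{R+z}(z)\le1.$$
Thus the changes in $u$ on $R$ lie in $[0,1]$ and sum to at most $2$. So do their squares.

**Any family.** The sets $\{u\in[0,1]^R:u(x)=0\text{ if }s_R(x)>1/2\}$ are compact and convex. They are nested because sensitivities decrease when points are added. At most $2\mathfrak S$ points have sensitivity above $1/2$, so Theorem 10 applies with $b_0=2\mathfrak S$. The resulting rule is $1$-sound, because $s_R(x)\le1/2$ implies $f(x)\le f(R-x)$.

**Given upper bounds.** The rule is $1$-sound for the same reason. It is $\{0,1\}$-valued and has at most $2\widehat{\mathfrak S}$ zeros on any data set. Hence $b=2\widehat{\mathfrak S}$ and $\kappa=4\widehat{\mathfrak S}$.

The last two columns follow from Propositions 13 and 9(3). On $s$ points, the $k$-means rule sorts $O(s^2)$ distances, and a leverage score takes $O(sd^2+d^3)$ operations. Each random set can be drawn in time nearly linear in its size. ∎

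### A.9 Proposition 15

Suppose that the expected sample size is at most $n/20$ on every data set. Let $H(D)=\{x:q(x)>1/2\}$, where $q$ is the output on $D$. Then
$$\mathbb E|H(D)\cap D|\le n/10.\tag{10}$$

The largest point of a non-empty $D$ carries at least $3/4$ of $f(D)$. Suppose that its probability is at most $1/2$. If it is sampled, the estimate is at least $\frac32f(D)$. If it is not, Markov's inequality shows that the estimate reaches $\frac23f(D)$ with probability at most $3/8$. In both cases, the sample fails with probability at least $1/2$. Hence
$$\Pr[\max D\notin H(D)]\le0.2.\tag{11}$$

Take the complete binary search tree on $\{1,\dots,2^h-1\}$ with $h\ge10n$, and let $t\in\{0,1\}^h$ be uniform. Let $y_1$ be the root. Let $y_{j+1}$ be the right child of $y_j$ if $t_j=1$, and its left child otherwise. Then $y_j$ is determined by $t_1,\dots,t_{j-1}$. Every node $y_j$ with $t_j=0$ exceeds every node $y_{j'}$ with $t_{j'}=1$.

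Let $S$ be a uniform subset of $\{1,\dots,h\}$ of size $n-1$, and put $D=\{y_j:j\in S,\ t_j=1\}$. Let $i$ be a uniform index outside $S$. Given a set $H$, guess that $t_i=0$ exactly when $y_i\in H$.

First take $H=H(D+y_i)$. If $t_i=0$, then $y_i$ is the largest point, so (11) gives $\Pr[t_i=0,\ y_i\notin H]\le0.1$. If $t_i=1$, the input is $\{y_j:j\in S+i,\ t_j=1\}$. Given $t$ and $S+i$, the index $i$ is uniform among $n$ values, so (10) gives $\Pr[t_i=1,\ y_i\in H]\le0.1$.

Replacing $H(D+y_i)$ by $H(D)$ increases the error probability by at most $\sqrt{\rho/2}\le0.1$. Making $i$ uniform on $\{1,\dots,h\}$ and independent of $S$ increases it by at most $n/h\le0.1$. So $H(D)$ and the earlier bits predict a random bit of $t$ with error probability at most $0.4$.

Let $h_2$ be the binary entropy in nats. The chain rule, Fano's inequality and the concavity of $h_2$ give
$$I(t;H(D))\ge h\,(\ln2-h_2(0.4))\ge h/50.$$
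On the other hand, Proposition 3(4) gives
$$I(t;H(D))\le\max_{D'}\mathrm{KL}\big(H(D')\,\|\,H(\emptyset)\big)\le\rho n^2,$$
where $D'$ ranges over the possible values of $D$. This is a contradiction for large $h$. ∎

### A.10 Proposition 16

Let $D$ contain $j=1+\lfloor1/(2\sqrt\rho)\rfloor$ points from each class. Fix $x\in D$ and remove the other $j-1$ points of its class. Every $\alpha$-coreset of the resulting data set contains $x$, so $\mathbb E\,q(x)\ge0.9$ on that data set.

Now reinsert the removed points one at a time. By joint privacy, each insertion changes $\mathbb E\,q(x)$ by at most $\sqrt{\rho/2}$. On $D$, we therefore have
$$\mathbb E\,q(x)\ge0.9-\frac1{2\sqrt2}>\frac12.$$
Summing over $x$ gives an expected sample size of at least $mj/2\ge m/(4\sqrt\rho)$. ∎
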